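# Extinction of ideas in large random games: exact barriers in the stable phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning with memory loss can be represented as a birth-death process in finite populations of ideas, and in this representation ideas are eventually lost. We determine the time this takes in the Sherrington-Kirkpatrick game, where $P$ players with two actions each interact through unbiased Gaussian payoffs with correlation $\gamma$. We start from uniformly mixed play, in the phase $\lambda>1+\gamma$ where the memory loss $\lambda$ makes this state stable. The population size $N$ tends to infinity under weak selection of strength $\Gamma$, and then $P\to\infty$. We prove that the first idea is lost at time $\exp[N\Gamma(B+o(1))]$, with $B$ given by an explicit one-player variational problem. Detailed balance is not needed. At distance $\delta$ from the instability, $B$ vanishes as $\sqrt\delta\,\ln^2\delta$ if $|\gamma|<1$, but it stays positive in potential games. In zero-sum games $B\sim\lambda\ln(1/\lambda)$ as $\lambda\to0$. To leading order this is also the exponent for fixation of all players, and no zero-sum game of the same form with bounded coupling norm has a larger one.

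## 1 Introduction

A player who learns by reinforcement can be pictured as carrying a population of competing ideas, one type for each action [1]. Nicole, Sollich and Galla [2] turned this picture into a birth-death process whose deterministic limit is Sato-Crutchfield learning [3]. Memory loss appears in their process as a fitness advantage for rare ideas. Unlike mutation, it cannot restore an idea that has disappeared. A finite population therefore reproduces the learning rule only until the first extinction, and one would like to know how long that takes.

For one population with two ideas, the large-population analysis in [2] answers this question through an effective potential. With several players there is in general no potential, because detailed balance fails. Three two-player examples were studied numerically in [2], and the calculation of fixation times by Freidlin-Wentzell theory [4] was left open. That theory expresses the exponent as a minimum over paths in the full strategy space. The difficulty is to evaluate the minimum.

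The question is most pressing for complicated games, in which learning can be close to instability or chaotic [5]. A standard model is the Sherrington-Kirkpatrick (SK) game of Garnier-Brun, Benzaquen and Bouchaud [6], whose deterministic dynamics has been analysed further by Chan and Galla [7]. Dynamical mean-field theory replaces such a system by one effective player subject to memory and coloured noise [8, 9]. Rigorous versions of this reduction, such as [10], concern bounded time intervals at fixed noise strength. Non-rigorous mean-field calculations have treated activation in spin glasses [11] and extinction in random ecosystems [12, 13]. The linear fluctuations around a stable fixed point are known exactly [14, 15]. We know of no earlier rigorous evaluation of an extinction barrier in a random game without detailed balance.

Our aim is to provide one for the unbiased SK game throughout its stable phase, with the limit of large populations taken before that of many players. The effective player is the one familiar from mean-field theory. What is new is a proof that this description holds along all fluctuations of bounded cost, however long they last, together with the resulting extinction times. The proof does not require the fixed point to be globally stable.

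Sec. 2 introduces the game and its deterministic dynamics. Sec. 3 defines the birth-death process and states the main theorem. In Sec. 4 we evaluate the barrier for three classes of games and compare memory loss with mutation. Sec. 5 lists what remains open. All proofs are in the Supplementary Material.

## 2 Deterministic learning in a random game

### 2.1 The game

Each player $\mu=1,\dots,P$ chooses an action $\sigma_\mu=\pm1$ and receives the payoff $\sigma_\mu\sum_\nu J_{\mu\nu}\sigma_\nu$, where $J_{\mu\mu}=0$. The pairs $(J_{\mu\nu},J_{\nu\mu})$, $\mu<\nu$, are independent centred Gaussian vectors with

$$\mathbb E J_{\mu\nu}^2=\mathbb E J_{\nu\mu}^2=1/P,\qquad \mathbb E J_{\mu\nu}J_{\nu\mu}=\gamma/P,\qquad -1\le\gamma\le1. \tag{1}$$

Two players whose couplings have opposite signs play a weighted Matching Pennies game. If the signs agree they play a hyperbolic game in the terminology of [2]. The whole game is zero-sum for $\gamma=-1$ and a potential game for $\gamma=1$.

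### 2.2 Sato-Crutchfield dynamics and linear response

Let player $\mu$ use action $+1$ with probability $(1+y_\mu)/2$, and write $y_\mu=\tanh u_\mu$. Let $\Gamma$ be the intensity of choice, $\alpha$ the rate of memory loss, and $\lambda=\alpha/\Gamma$. With time in units of $1/\Gamma$, the learning equations are

$$\dot y_\mu=F_\mu(y):=(1-y_\mu^2)\,[(Jy)_\mu-\lambda u_\mu],\qquad\text{equivalently}\qquad \dot u=Jy-\lambda u. \tag{2}$$

For large $P$ the fixed point $y=0$ loses linear stability at $\lambda=1+\gamma$ [15]. We assume throughout that

$$\delta:=\lambda-1-\gamma>0 .$$

For $\operatorname{Re}z>1+\gamma$, let $G(z)$ be the solution of

$$z=1/G+\gamma G,\qquad |G|<1. \tag{3}$$

It is unique and analytic, because there is exactly one such root for large $z$ and no root can cross the unit circle in this half-plane. We write $\hat f(\omega)=\int e^{-i\omega t}f(t)\,dt$. The response function

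$$g(t)=\mathbf 1_{t\ge0}\;e^{-\lambda t}\int_{-2}^{2}e^{\sqrt\gamma\,xt}\,\frac{\sqrt{4-x^2}}{2\pi}\,dx \tag{4}$$

is real and has $\hat g(\omega)=G(\lambda+i\omega)$. We also need

$$m(\omega):=|\hat g(\omega)|^{-2}-1=\frac{\lambda}{\operatorname{Re}\hat g(\omega)}-1-\gamma. \tag{5}$$

The second form is the real part of (3), which also shows that $\operatorname{Re}\hat g>0$. The function $m$ lies between two positive multiples of $1+\omega^2$. Its inverse is the spectrum of linear fluctuations [14, 15].

## 3 Stochastic dynamics in finite populations of ideas

### 3.1 Birth-death dynamics

Each player holds $N$ ideas, of which $n_\mu$ are of type $+1$, and $y_\mu=2n_\mu/N-1$. The rates per generation for $n_\mu\to n_\mu\pm1$ are those of [2]:

$$T_\mu^\pm=\frac{n_\mu(N-n_\mu)}{2N}\Big\{1\pm2\Gamma\,[(Jy)_\mu-\lambda u_\mu]\Big\}. \tag{6}$$

They vanish at $n_\mu=0$ and $n_\mu=N$. At fixed $\lambda$ they are non-negative only if $\Gamma=O(1/\ln N)$, so a large-population limit requires weak selection. We let $\Gamma$ depend on $N$ in any way such that

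$$\Gamma\ln N\to0,\qquad \Omega/\ln N\to\infty,\qquad\text{where }\ \Omega:=N\Gamma. \tag{7}$$

We continue to measure time in units of $1/\Gamma$ generations. By (7), this choice does not affect any exponent below.

For $0<a\le1$, let $\tau_a$ be the first time at which $|y_\mu|\ge a$ for some player. Thus $\tau_1$ is the time of the first extinction of an idea. Let $\tau_{\rm fix}$ be the time at which all players have fixated.

### 3.2 The effective player and the extinction time

Consider a single player on the time interval $t\le0$, governed by

$$\dot u=-\lambda u+\gamma\,g*\tanh u+\eta+\xi\cosh u. \tag{8}$$

The convolution is the delayed reaction of the other players to her own play. The field $\eta$ is produced by their demographic noise, and $\xi$ is her own noise. Given $u\in H^1(-\infty,0]$ and $\eta\in H^1(\mathbb R)$, Eq. (8) determines $\xi$. Define

$$I(u,\eta)=\frac12\int_{-\infty}^0\xi^2\,dt+\frac12\int m(\omega)\,|\hat\eta(\omega)|^2\,\frac{d\omega}{2\pi}, \tag{9}$$

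$$B_a=\inf\{I(u,\eta):\tanh u(0)=a\}\quad(0<a<1),\qquad B_1=\lim_{a\uparrow1}B_a. \tag{10}$$

A path can be stopped when $|\tanh u|$ first reaches a given level, and then translated in time and reflected if necessary. Hence $B_a$ is non-decreasing, and the infimum may be restricted to paths with $|\tanh u|\le a$.

**Theorem 1.** *Let $-1\le\gamma\le1$, $\lambda>1+\gamma$, $0<a\le1$ and $\varepsilon>0$. Then $0<B_a<\infty$. With probability tending to one as $P\to\infty$, the matrix $J$ has the following property. Under (7), the process (6) started from $n_\mu=\lfloor N/2\rfloor$ satisfies*

$$\lim_{N\to\infty}\Pr\left(\Big|\frac{\ln\tau_a}{N\Gamma}-B_a\Big|>\varepsilon\right)=0 .$$

The theorem concerns a typical fixed game, not an average over games. The reason it holds is that a fluctuation of bounded cost moves only boundedly many players far from $y=0$. These few players hardly influence one another, while all the others respond linearly.

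## 4 Application to three classes of games

### 4.1 Evaluation of the barrier

**Theorem 2.** *The barrier $B_1$ has the following properties in the phase $\delta>0$.*

*(a) If $\gamma=1$, then*

$$B_1=2\lambda\ln2-\tfrac12\big(\lambda-\sqrt{\lambda^2-4}\big).$$

*(b) If $-1<\gamma<1$ is fixed and $\delta\downarrow0$, then*

$$B_1\sim\frac{(1+\gamma)^{5/2}}{8\sqrt2\,(1-\gamma)^2}\,\sqrt\delta\,\ln^2\delta .$$

*(c) Put $L=\ln(1/\lambda)$. There are absolute constants $C$ and $\lambda_0>0$ such that, for $\lambda<\lambda_0$ and $-1\le\gamma<\lambda-1$,*

$$\delta\,(L-2\ln L-C)\le B_1\le\delta\,(L+\ln L)+C\lambda .$$

The natural benchmark is an isolated player with no payoffs, whose barrier is $2\lambda\ln2$.

**Potential games.** Interaction lowers the barrier, but only by a bounded amount. At the instability $\lambda=2$ it tends to $4\ln2-1>0$.

**Partially correlated games.** For every $|\gamma|<1$ the barrier tends to zero at the instability. The paths that attain (b) are driven by a slow collective fluctuation of the other players, and use the player's own noise only in the last step. The reversible case is thus a poor guide to the others.

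**Competitive games.** As $\lambda\to0$, only nearly zero-sum games remain stable, and these are the games in (c). At $\gamma=-1$ the barrier exceeds that of an isolated player by a factor that diverges like $\ln(1/\lambda)$.

### 4.2 Comparison with mutation

Consider a neutral population in which each idea mutates into the other at rate $\alpha/2$. In the diffusion description its stationary law is Wright's distribution [16], with density proportional to $(1-y^2)^{\alpha N-1}$. In units of $N\Gamma$, the barrier to reach $|y|=a$ is $\lambda\ln[1/(1-a^2)]$. For an isolated player with memory loss it is the smaller quantity $2\lambda\int_0^a\operatorname{artanh}y\,dy$. Competition with many opponents removes this difference.

**Theorem 3.** *Let $\gamma=-1$ and fix $0<a<1$. Then $B_a\sim\lambda\ln[1/(1-a^2)]$ as $\lambda\to0$.*

So in this game weak memory loss produces the same barriers as mutation. Theorem 2(c) corresponds, to leading order, to cutting off Wright's law at a frequency of order $\lambda$.

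### 4.3 Fixation of all players in zero-sum games

**Theorem 4.** *There are absolute constants $C$ and $\lambda_0>0$ such that the following holds for $0<\lambda<\lambda_0$, under (7).*

*(a) For every $P$, every antisymmetric $J$ of operator norm at most $3$, and any initial states,*

$$\ln\tau_{\rm fix}\le\alpha N\,(L+C)$$

*with probability tending to one as $N\to\infty$.*

*(b) Draw $J$ from (1) with $\gamma=-1$. With probability tending to one as $P\to\infty$, its norm is at most $3$ and the process started from $n_\mu=\lfloor N/2\rfloor$ satisfies*

$$\ln\tau_{\rm fix}\ge\alpha N\,(L-2\ln L-C)$$

*with probability tending to one as $N\to\infty$.*

Taking $N\to\infty$, $P\to\infty$ and $\lambda\to0$ in this order, the random zero-sum game therefore has

$$\tau_{\rm fix}=(\Gamma/\alpha)^{\alpha N(1+o(1))}.$$

No game in (a) has a larger exponent to leading order.

## 5 Summary and outlook

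We have solved the large-deviation problem for the first extinction of an idea in the stable phase of the unbiased SK game. The answer depends qualitatively on the reciprocity of the payoffs. The barrier survives the approach to instability in potential games and collapses for $|\gamma|<1$. In zero-sum games at weak memory loss it exceeds that of an isolated player by a diverging factor.

We have not treated the unstable phase, payoff biases, more than two actions, prefactors, or limits in which $P$ grows at a prescribed rate with $N$. Extinctions after the first are controlled only in zero-sum games. A fixated player acts on the others as a bias, so an extension to biased games is the natural route to the whole sequence of extinctions.

---

# Supplementary Material

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the $L^2$ norm of a function of time. Scalar functions and products of vectors act componentwise. In Secs. A to C the parameters $\lambda,\gamma$ are fixed, constants do not depend on $P$, and $o(1)$ refers to $P\to\infty$.

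## A Linear response of the random game

Define the matrix-valued kernels

$$E(t)=\mathbf 1_{t\ge0}\,e^{t(J-\lambda)},\qquad D=JE-\gamma\,g*E .$$

**Lemma 1.** *There are $C,\kappa>0$ and $\epsilon_P\to0$ such that, with probability tending to one, for all $t\ge0$, $\omega$, $\mu$ and $\nu$:*

*(a) $\|J\|\le3$ and $\|E(t)\|+\|D(t)\|+|g(t)|\le Ce^{-\kappa t}$;*

*(b) $|E_{\mu\nu}(t)-\delta_{\mu\nu}g(t)|+|D_{\mu\nu}(t)|\le\epsilon_Pe^{-\kappa t}$;*

*(c) $\big|\sum_\nu|\hat D_{\mu\nu}(\omega)|^2-1/m(\omega)\big|\le\epsilon_P$.*

*Proof.* Up to a diagonal matrix whose norm tends to zero in probability,

$$J=\sqrt{(1+\gamma)/2}\;X_1+i\sqrt{(1-\gamma)/2}\;X_2 .$$

Here $X_1$ is a GOE matrix and $iX_2$ is an independent real antisymmetric Gaussian matrix, both with off-diagonal variance $1/P$.

We use strong asymptotic freeness [17]. It states that, for every non-commutative polynomial $p$, the norm and normalized trace of $p(X_1,X_2)$ converge almost surely to those of $p(x_1,x_2)$, where $x_1,x_2$ are free standard semicircular elements. The law of $(X_1,X_2)$ is invariant under orthogonal conjugation. Concentration of Haar measure and a union bound therefore show that every entry $p(X_1,X_2)_{\mu\nu}$ differs from $\delta_{\mu\nu}$ times the limiting trace by an amount that tends to zero in probability, uniformly in $\mu,\nu$.

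Realize $x_k=\ell_k+\ell_k^*$ by creation operators on the full Fock space, so that the trace is the expectation in the vacuum $e_0$. The limit of $J$ is $j=\ell+\ell'$, where $\ell$ collects the creation operators and $\ell'$ the annihilation operators. Both have norm one, $\ell'\ell=\gamma$, $\ell'e_0=0$, and the vectors $\ell^ke_0$ are orthonormal. By (3),

$$(1-G\ell')(1-G\ell)=G\,(z-j).$$

So $z-j$ is invertible for $\operatorname{Re}z>1+\gamma$, and $(z-j)^{-1}e_0=G\sum_{k\ge0}G^k\ell^ke_0$. Consequently $e^{t(j-\lambda)}$ decays exponentially in norm and has trace $g(t)$.

The limiting counterpart of $\hat D(\omega)$ is $G^{-1}(z-j)^{-1}-1$, with $z=\lambda+i\omega$. It maps $e_0$ to $\sum_{k\ge1}G^k\ell^ke_0$. Its trace is therefore zero, and the trace of its product with its adjoint is $|G|^2/(1-|G|^2)=1/m$.

On bounded time intervals, $E$ and $D$ are uniformly approximated by polynomials in $J$ of bounded degree. Norm convergence at one large time, together with the semigroup property, gives (a). After decreasing $\kappa$, the bound (a) controls large times in (b). It does the same in

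$$\sum_\nu|\hat D_{\mu\nu}(\omega)|^2=\iint e^{-i\omega(t-s)}\,(D(t)D(s)^{\mathsf T})_{\mu\mu}\,dt\,ds .$$

Entrywise convergence at bounded times then gives (b) and (c). ∎

It now suffices to prove Theorem 1 for all large $P$ along an arbitrary sequence of matrices satisfying Lemma 1. We fix such a sequence.

## B A cavity identity that is uniform in time

### B.1 Stability of the effective player

**Lemma 2.** *There are $C,\kappa_0>0$ with the following property. Let $u$ be bounded and locally absolutely continuous on $(-\infty,0]$, with $\dot u=-\lambda u+\gamma g*\tanh u+f$. Then, for $0<\kappa'\le\kappa_0$,*

$$u(0)^2+\int_{-\infty}^0e^{2\kappa't}(u^2+\dot u^2)\,dt\le C\int_{-\infty}^0e^{2\kappa't}f^2\,dt .$$

*In particular, $f\in L^2$ implies $u\in H^1$.*

*Proof.* This is a small-gain argument. Take $\kappa_0<\min(\kappa,\delta)$ and assume the right-hand side is finite. Convolution with $g$ has norm at most $q=\sup_{\operatorname{Re}z\ge\lambda-\kappa_0}|G(z)|<1$ on the weighted $L^2$ space.

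By (3), $g$ is the fundamental solution of $\partial_t+\lambda-\gamma g*$. Hence

$$u=g*f-\gamma\,g*g*(u-\tanh u). \tag{S1}$$

Since $|u-\tanh u|\le|u|$, the weighted norm of $u$ is at most $(1-q^2)^{-1}$ times that of $f$. The differential equation then bounds $\dot u$, and these two bounds control $u(0)$. For the last claim let $\kappa'\to0$. ∎

Taking $f=\eta+\xi\cosh u$ on a path with $|\tanh u|\le a$ shows that $B_a>0$. Also, the right-hand side of (S1) is a contraction on $L^2$. So for every $\eta\in H^1$, Eq. (8) has a solution $u\in H^1$ with $\xi=0$.

### B.2 Only a few players are excited

Extend $F$ continuously to $[-1,1]^P$ and write $F(y)=(J-\lambda)y+\varphi(y)$. Since $|y_\mu-(1-y_\mu^2)u_\mu|\le|y_\mu|^3$,

$$|\varphi_\mu(y)|\le y_\mu^2\,\big(|(Jy)_\mu|+\lambda\big). \tag{S2}$$

Consider a path in $[-1,1]^P$, possibly with jumps, which vanishes at negative times and satisfies

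$$y=\zeta+E*\varphi(y). \tag{S3}$$

The definition of $D$ gives the exact identity

$$Jy=\gamma\,g*y+(J\zeta-\gamma\,g*\zeta)+D*\varphi. \tag{S4}$$

As long as $|y|\le\rho$, Eq. (S2) gives $\sum_\mu|\varphi_\mu|\le\rho^2(3\rho+\lambda)$. For fixed $\rho$, Lemma 1(b) then yields

$$|D*\varphi|_\infty+|E*\varphi-g*\varphi|_\infty=o(1),\quad\text{uniformly in time and in the path.} \tag{S5}$$

**Lemma 3.** *For every $A\ge1$ there is $\rho$ such that the following holds for large $P$. If (S3) holds on an interval $[0,t_0]$ of any length, and $\sum_\mu\sup_t\zeta_\mu(t)^2\le A^2$ there, then $\sup_t|y(t)|<\rho$ there.*

*Proof.* The function $w=y-\zeta=E*\varphi$ is continuous and $w(0)=0$. For $\theta>0$, let $\Lambda$ be the set of players with $\sup_t|\zeta_\mu|>\theta$. It has at most $A^2/\theta^2$ elements.

Suppose that, up to some time, $|w|\le R$ and $|w_\mu|\le\theta$ for all $\mu\notin\Lambda$. Then $|y|\le A+R$, so (S5) applies. Since $|y_\mu|\le1$ and $|\zeta|\le A$, Eq. (S4) gives $|Jy|_\infty\le CA$ for large $P$, with $C$ independent of $R$ and $\theta$. Thus $|\varphi_\mu|\le CAy_\mu^2$. Using $|y_\mu|\le2\theta$ outside $\Lambda$, we obtain

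$$|w_\mu|\le C_1A\theta^2+o(1)\quad(\mu\notin\Lambda),\qquad |w|\le C_1A\,[A/\theta+\theta(A+R)] .$$

Choose $\theta=1/(4C_1A)$ and $R=A+4C_1A^2/\theta$. For large $P$ the right-hand sides are at most $\theta/2$ and $R/2$. By continuity the supposed bounds never fail. ∎

A *controlled path* is a solution in $(-1,1)^P$ of

$$\dot y=F(y)+\sqrt{1-y^2}\;\xi,\qquad\text{equivalently}\qquad\dot u=Jy-\lambda u+\xi\cosh u .$$

Its *cost* is $\frac12\|\xi\|^2$. It satisfies (S3) with $\zeta=Ey(0)+E*\tilde\xi$, where $\tilde\xi=\sqrt{1-y^2}\,\xi$. For any $\tilde\xi\in L^2$, Lemma 1(a) gives

$$\sum_\mu\sup_t\zeta_\mu^2\le\int_0^\infty(|\zeta|^2+|\dot\zeta|^2)\,dt\le C_0\big(|y(0)|^2+\|\tilde\xi\|^2\big). \tag{S6}$$

So Lemma 3 applies to all controlled paths with bounded $|y(0)|$ and bounded cost.

Moreover $\sum_\nu|\tilde\xi_\nu-\xi_\nu|\le|y|\,|\xi|$, and all entries of $D$ are small. For paths of bounded cost starting at $0$, Eqs. (S4) and (S5) therefore become

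$$(Jy)_\mu=\gamma\,g*y_\mu+\sum_{\nu\ne\mu}D_{\mu\nu}*\xi_\nu+o(1), \tag{S7}$$

uniformly in time, in $\mu$ and in the path.

**Lemma 4.** *Fix $A$. For large $P$, every solution of (2) in $(-1,1)^P$ with $|y(0)|\le A$ converges to $0$.*

*Proof.* Lemma 3 gives $|y|<\rho$, so $u$ is bounded by (2). Continue $u_\mu$ to negative times as $u_\mu(0)e^t$. By (S4) and (S5), it solves the equation in Lemma 2 with a bounded $f$ satisfying $\limsup_{t\to\infty}|f|=o(1)$.

Applying Lemma 2 at late times gives $\limsup_{t\to\infty}|y|_\infty=o(1)$. Now (S2) and (S3) give $\limsup|y|\le o(1)\limsup|y|$, so this limit is zero. ∎

The fixed point is linearly stable, so the convergence is uniform on compact sets of such initial points.

## C Convergence of the barrier

Let $V(y)$ be the infimum of the costs of controlled paths from $0$ to $y$. Put

$$V_a=\inf\{V(y):|y|_\infty=a\}\quad(a<1),\qquad V_1=\sup_{a<1}V_a .$$

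We first describe the last step to extinction for the effective player. Given $(u,\eta)$ with $u(0)=U\ge0$, continue the path by

$$u(t)=U-\ln(1-t),\qquad0\le t<1. \tag{S8}$$

Let $h$ bound $|\gamma g*\tanh u+\eta|$ on this interval. Since $1/\cosh u\le2e^{-U}(1-t)$, Eq. (8) gives $|\xi|\le2e^{-U}(1+\lambda+\lambda U+h)$. Hence

$$B_1\le I(u,\eta)+2e^{-2U}(1+\lambda+\lambda U+h)^2. \tag{S9}$$

One can take $h\le C(1+\sqrt I)$. In particular $B_1<\infty$.

**Proposition 5.** *For $0<a\le1$, $V_a\to B_a$ as $P\to\infty$.*

*Proof of the lower bound.* It suffices to treat $a<1$. Suppose $V_a\to v<\infty$ along a subsequence. Take paths whose costs tend to $v$, stopped when $|y|_\infty$ first equals $a$. Translate them to end at time $0$, and extend them by zero to the past. By symmetry we may assume $y_\mu(0)=a$ for some $\mu=\mu_P$. Set $\xi=0$ at positive times and

$$\eta_P=\sum_{\nu\ne\mu}D_{\mu\nu}*\xi_\nu .$$

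By Cauchy-Schwarz and Lemma 1(c),

$$|\hat\eta_P|^2\le(1/m+\epsilon_P)\sum_{\nu\ne\mu}|\hat\xi_\nu|^2. \tag{S10}$$

Thus $\eta_P$ and $\xi_\mu$ are bounded in $L^2$. The functions $u_\mu$ are bounded, and they are equicontinuous by (S7). Along a further subsequence, $u_\mu\to u$ locally uniformly, while $\eta_P\to\eta$ and $\xi_\mu\to\xi$ weakly. By (S7) the limits satisfy (8), and $\tanh u(0)=a$.

For every $\epsilon>0$, weak lower semicontinuity and (S10) give

$$\frac12\|\xi\|^2+\frac12\int\frac{|\hat\eta|^2}{1/m+\epsilon}\,\frac{d\omega}{2\pi}\le v .$$

Letting $\epsilon\to0$ shows that $\eta\in H^1$, and Lemma 2 shows that $u\in H^1$. Therefore $B_a\le I(u,\eta)\le v$.

*Proof of the upper bound.* Let $a<1$ and take a nearly optimal pair $(u,\eta)$, with control $\xi$. The functional $I$ is continuous on $H^1\times H^1$. We may therefore assume that $u$ is smooth and vanishes in the distant past, and that $\hat\eta=\hat\psi/m$ with $\psi\in C_c^\infty$. For $\nu\ne1$ put

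$$\xi_\nu(s)=\int D_{1\nu}(t-s)\,\psi(t)\,dt,\qquad\text{so that}\qquad\hat\xi_\nu=\overline{\hat D_{1\nu}}\,\hat\psi .$$

Lemma 1 gives

$$\sum_{\nu\ne1}\|\xi_\nu\|^2\to\int m|\hat\eta|^2\frac{d\omega}{2\pi},\qquad\sum_{\nu\ne1}D_{1\nu}*\xi_\nu\to\eta\ \text{ uniformly},\qquad\sup_{\nu,s}|\xi_\nu(s)|\to0 .$$

Discard these controls before a time $-t_1$ at which $u$ still vanishes. This changes the second sum by $O(e^{-\kappa t_1})$ uniformly. Start the system from $0$ at time $-t_1$. Give the players $\nu\ne1$ the controls $\xi_\nu$, and choose $\xi_1$ so that $u_1=u$.

As long as the accumulated cost is at most $I+1$, Lemma 3 and (S7) apply. They have two consequences. First, $|u_\nu|\le3\rho/\lambda+1$ for $\nu\ne1$, because $|Jy|\le3\rho$ and $\xi_\nu=o(1)$. So the path stays in the open cube. Second,

$$|\xi_1-\xi|\le o(1)+O(e^{-\kappa t_1}).$$

The cost is thus at most $I+o(1)+O(\sqrt{t_1}\,e^{-\kappa t_1})$. For large $t_1$ and $P$ it never reaches $I+1$, so the construction runs to the end. This proves $\limsup V_a\le B_a$.

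The same construction works on $[-t_1,1)$ for the path continued by (S8), because the error in $\xi_1$ is divided by $\cosh u\ge1$. Hence $\limsup V_1$ is at most the right-hand side of (S9). Taking nearly optimal pairs and letting $U\to\infty$ gives $\limsup V_1\le B_1$. ∎

## D From barriers to extinction times

In this section $J$ is fixed and $N\to\infty$ under (7). Constants may depend on $J$ unless stated otherwise, and $o(1)$ refers to $N$. The general scheme is that of Freidlin and Wentzell [4]. We give the details because the noise degenerates at the boundary, and because other attractors have not been excluded.

In our time units $y_\mu$ jumps by $\pm2/N$ at rates

$$\frac{N(1-y_\mu^2)}{8\Gamma}\,(1\pm2\Gamma b_\mu),\qquad b_\mu=(Jy)_\mu-\lambda u_\mu .$$

Thus $dy=F(y)\,dt+dM$, where $M$ is a martingale.

### D.1 Following a path and losing a rare idea

**Lemma 6.** *Let $J$ be any matrix and let $\epsilon>0$. The following statements hold for large $N$, and also for the remaining players when some have already fixated.*

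*(a) Let $\bar y$ be a controlled path of finite duration and cost $v$. From all states in some neighbourhood of $\bar y(0)$, independent of $N$, the process stays within $\epsilon$ of $\bar y$ with probability at least $e^{-\Omega(v+\epsilon)}$.*

*(b) There is $a_0<1$ such that a player with $|y_\mu|\ge a_0$ fixates within time $2\ln N$ with probability at least $e^{-\epsilon\Omega}$.*

*Proof.* Replace some of the biases $b_\mu$ by bounded biases $b'_\mu$, and call the new law $\mathbb Q$. The total jump rates are unchanged. Since $\Gamma\ln N\to0$, the relative entropy of $\mathbb Q$ with respect to the original law is

$$\mathcal S=(1+o(1))\,\frac\Omega2\;\mathbb E_{\mathbb Q}\int\sum_\mu(1-y_\mu^2)(b'_\mu-b_\mu)^2\,dt ,$$

where the sum runs over the modified players. Every event $\mathcal A$ satisfies $\Pr(\mathcal A)\ge\exp[-(\mathcal S+\ln2)/\mathbb Q(\mathcal A)]$.

For (a), approximate $\bar y$ by a smooth path and take $b'=\dot{\bar u}$. Under $\mathbb Q$ the drift is Lipschitz in $y$ and the martingale part has variance $O(1/\Omega)$. By Gronwall's inequality, a process started close enough to $\bar y(0)$ stays as close to $\bar y$ as we wish, with probability tending to one. The integrand in $\mathcal S$ is continuous on the closed cube, so $\mathcal S\le\Omega(v+\epsilon/2)$.

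For (b), suppose that $x=n_\mu/N\le x_0=(1-a_0)/2$. Take $b'_\mu=-1$ until $x$ leaves $(0,1/2)$, and leave the other players unchanged. The drift of $x$ is then at most $-x$. So $x$ reaches $1/2$ with probability at most $2x_0$, and its expectation at time $t$, restricted to paths that have not yet left, is at most $x_0e^{-t}$. Hence $x$ hits $0$ by time $2\ln N$ with probability at least $1-2x_0-1/N$. The integrand in $\mathcal S$ is at most $C\sqrt x$, so $\mathcal S\le C\Omega\sqrt{x_0}$. Choose $x_0$ small. ∎

### D.2 Lower bound in Theorem 1

It suffices to take $a<1$. We construct a smooth strict subsolution, as in [18].

By Lemma 3 and Proposition 5, there is $\rho$ independent of $P$ such that, for large $P$, we have $V\ge V_a$ on the boundary of

$$\mathcal K=\{|y|\le\rho,\ |y|_\infty\le a\}.$$

Appending short straight segments to paths shows that $V$ is locally Lipschitz, and that $\mathcal H(y,\nabla V)\le0$ almost everywhere. Here

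$$\mathcal H(y,p)=F(y)\cdot p+\tfrac12\sum_\mu(1-y_\mu^2)p_\mu^2 .$$

Fix a small $r>0$ and let $\Theta_t$ be the flow of (2). The smooth function $\Psi(y)=\int_0^{t_0}|\Theta_ty|^2dt$ satisfies $F\cdot\nabla\Psi=|\Theta_{t_0}y|^2-|y|^2$. By Lemma 4, for large $t_0$ this is negative on a compact neighbourhood of $\mathcal K$ with the ball $|y|<r$ removed. For small $\beta>0$ we then have $\mathcal H(y,\beta\nabla\Psi)<0$ there.

The function $\mathcal H$ is convex in $p$. Mollifying $(1-\epsilon)V+\epsilon\beta\Psi$, with $r$ and then $\beta$ small, therefore gives a smooth $W$ such that:

- $\mathcal H(y,\nabla W)\le-c<0$ on $\mathcal K\cap\{|y|\ge2r\}$;
- $W\le\epsilon$ on $\{|y|\le2r\}$;
- $W\ge(1-\epsilon)V_a-\epsilon$ near $\partial\mathcal K$.

Let $\mathcal L$ be the generator of the process. Taylor expansion gives, uniformly on $\mathcal K$,

$$\mathcal Le^{\Omega W}=\Omega\,[\mathcal H(y,\nabla W)+O(\Gamma+1/\Omega)]\,e^{\Omega W}\le C\Omega e^{\epsilon\Omega}.$$

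Apply Dynkin's formula up to the exit from the interior of $\mathcal K$. It yields

$$\Pr(\tau_a\le t)\le(1+C\Omega t)\,e^{-\Omega[(1-\epsilon)V_a-2\epsilon]} .$$

Together with Proposition 5, this proves the lower bound.

### D.3 Upper bound in Theorem 1

We first show that the process is unlikely to escape to a distant attractor.

**Lemma 7.** *There is $\rho$ independent of $P$ such that the following holds for large $P$, for $0<\epsilon\le1/(2P)$, and for large $N$. From every state with $|y|\le1$,*

$$\Pr\Big(\sup_{t\le e^{\epsilon\Omega}}|y(t)|\ge\rho\Big)\le e^{-(B_1+2)\Omega}.$$

*Proof.* The process satisfies (S3) with $\zeta=Ey(0)+Z$, where $Z(t)=\int_0^tE(t-s)\,dM(s)$. By Lemma 3 and (S6), it suffices to bound $\sum_\mu\sup_tZ_\mu^2$ by a constant independent of $P$.

Let $f$ be deterministic and bounded uniformly in $N$. The exponential martingale and the inequality $e^x-1-x\le x^2$, valid for $|x|\le1$, give

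$$\mathbb E\exp\Big(\Omega\int f\cdot dM\Big)\le\exp(\Omega\|f\|^2)$$

for large $N$. For a unit vector $c$ and any times $t_\mu$, the sum $\sum_\mu c_\mu Z_\mu(t_\mu)$ has the form $\int f\cdot dM$. Duality in (S6) shows that $\|f\|^2\le C_0$. Hence the sum exceeds $x$ with probability at most $e^{-\Omega x^2/(4C_0)}$.

Let $c$ range over a $\frac12$-net of the unit sphere, of size at most $5^P$. Let each $t_\mu$ range over a grid of mesh $N^{-2}$, which has at most $e^{2\epsilon\Omega}$ points. Take $x^2=4C_0(B_1+4)$. A union bound gives

$$\sum_\mu\max_{\rm grid}Z_\mu^2\le4x^2$$

except with probability $5^Pe^{-(B_1+3)\Omega}$.

It remains to control $Z$ between grid points. The difference $Z-y$ is Lipschitz in time, uniformly in $N$. The number of jumps in a grid interval is dominated by a Poisson variable of mean $P$. So, except with probability $e^{-N}$, every $Z_\mu$ oscillates by at most $P^{-1/2}$ on every grid interval. Since $\Omega=o(N)$, the lemma follows. ∎

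Fix a large $P$, so that $V_a\le B_1+1$, and a small $\epsilon\le1/(2P)$. Apply Lemma 6(a) to a nearly optimal path from $0$, continued slightly beyond level $a$. If $a=1$, use a path to a level above $a_0$ and then apply Lemma 6(b). We obtain a neighbourhood $\mathcal U\subset\{|y|\le1\}$ of $0$ from which

$$\Pr(\tau_a\le3\ln N)\ge e^{-\Omega(V_a+\epsilon)}. \tag{S11}$$

Next consider any state with $|y|\le\rho$. With probability at least $e^{-\epsilon\Omega/2}$, within time $3\ln N$ either a player fixates or the process visits $\mathcal U$. Near the boundary of the cube this is Lemma 6(b). On the remaining compact set it follows from Lemma 4, Lemma 6(a) for paths of zero cost, and a finite cover.

Divide the evolution into trials. A trial starts in $\mathcal U$, runs for time $3\ln N$, and then continues until the next visit to $\mathcal U$. Everything stops at $\tau_a$. By Lemma 7 and the preceding paragraph, a trial lasts longer than $e^{\epsilon\Omega}$ with probability at most $2e^{-(B_1+2)\Omega}$.

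By (S11), with probability tending to one, $\tau_a$ occurs within $e^{\Omega(V_a+2\epsilon)}$ trials. By a union bound, with probability tending to one none of these trials is long. Thus $\tau_a\le e^{\Omega(V_a+3\epsilon)}$ with probability tending to one. Proposition 5 completes the proof of Theorem 1. ∎

## E Evaluation of the barrier

### E.1 Potential games: Theorem 2(a)

Put $\phi(y)=\int_0^y\operatorname{artanh}s\,ds$ and $\Phi(y)=2\lambda\sum_\mu\phi(y_\mu)-y\cdot Jy$. For symmetric $J$ we have $F=-\frac12(1-y^2)\nabla\Phi$. The cost of a path therefore equals the increase of $\Phi$ plus

$$\frac12\int\sum_\mu\frac{(\dot y_\mu+F_\mu)^2}{1-y_\mu^2}\,dt .$$

So $V\ge\Phi$. Reversed solutions of (2) give equality in the basin of $0$.

The matrix $R=(\lambda-J)^{-1}=\int E\,dt$ is positive definite, with entries $G(\lambda)\delta_{\mu\nu}+o(1)$ as $P\to\infty$. Suppose $y_\mu=a$. Using $\phi(y)\ge y^2/2$ for the other coordinates, and then (3),

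$$\Phi(y)\ge a^2/R_{\mu\mu}+2\lambda\phi(a)-\lambda a^2=2\lambda\phi(a)-G(\lambda)a^2+o(1).$$

The vector $y_\nu=aR_{\nu\mu}/R_{\mu\mu}$ attains this bound up to $o(1)$, because its norm is bounded and its other coordinates are uniformly small. It lies in the basin of $0$ by Lemma 4. Proposition 5 gives $B_a=2\lambda\phi(a)-G(\lambda)a^2$. Finally, $\phi(1)=\ln2$. ∎

### E.2 Near the instability: Theorem 2(b)

Fix $|\gamma|<1$ and let $\delta\to0$. By (4), $\int|g|\,dt$ stays bounded. Write $G=e^{-w}$. Near $z=1+\gamma$, Eq. (3) reads

$$z-1-\gamma=(1-\gamma)w+\tfrac12(1+\gamma)w^2+O(w^3).$$

Inverting this series and using $m=e^{2\operatorname{Re}w}-1$ gives

$$m(\omega)\sim\frac{2\delta}{1-\gamma}+\frac{(1+\gamma)\,\omega^2}{(1-\gamma)^3}\qquad\text{as }(\delta,\omega)\to0 .$$

In the closed half-plane $\operatorname{Re}z\ge1+\gamma$, a root of modulus one occurs only at $z=1+\gamma$. So away from $\omega=0$ we have $m\ge c(1+\omega^2)$ uniformly in $\delta$. Let $k$ be the function with $\hat k=1/m$. It follows that

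$$\Sigma:=k(0)\sim\frac{(1-\gamma)^2}{2\sqrt{2(1+\gamma)\delta}},\qquad |k(t)|\le\Sigma,\qquad k(t)/\Sigma\to1\ \text{ for each }t .$$

The claim is equivalent to $B_1\sim\lambda^2(\ln\Sigma)^2/(8\Sigma)$.

*Upper bound.* Take $\eta=\lambda Uk/\Sigma$ with $U=(\frac12+\epsilon)\ln\Sigma$. Solve (8) with $\xi=0$, as in Sec. B.1. Then $I=\lambda^2U^2/(2\Sigma)$ and

$$u(0)=\int_0^\infty e^{-\lambda s}(\eta+\gamma g*\tanh u)(-s)\,ds=(1+o(1))\,U .$$

In (S9) we have $h=O(U)$, so the additional cost is $o(1/\Sigma)$. Let $\epsilon\to0$.

*Lower bound.* Fix $v>B_1$. There are pairs with $I\le v$ and $u(0)$ arbitrarily large. For these, Cauchy-Schwarz gives $|\eta|\le\sqrt{2v\Sigma}$. Define $U_0$ by

$$\lambda U_0=\sqrt{2v\Sigma}+\int|g|\,dt .$$

Where $u\ge U_0$, Eq. (8) gives $\xi\cosh u\ge\dot u+\lambda(u-U_0)$. Therefore

$$\tfrac12\xi^2\ge2\lambda(u-U_0)\,\dot u/\cosh^2u .$$

Integrating over a passage from $U_0$ to $U_0+1$ gives $v\ge ce^{-2U_0}$. Letting $v\downarrow B_1$, we obtain

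$$2\sqrt{2B_1\Sigma}/\lambda\ge\ln(1/B_1)-C .$$

By the upper bound, the right-hand side is at least $(1-o(1))\ln\Sigma$. ∎

### E.3 Weak memory loss: Theorem 2(c)

All constants here are absolute. We have $0<\delta\le\lambda$ and $1-\lambda<-\gamma\le1$. From (3) and (5), for small $\lambda$,

$$|\hat g|\le1,\qquad\|g\|\le C,\qquad m\ge\delta/\operatorname{Re}\hat g\ge\delta,$$

$$\operatorname{Re}\hat g=\sqrt{1-\omega^2/4}+O(\lambda)\quad\text{for }|\omega|\le3/2 .$$

Take a solution of (8). Let $y=\tanh u$ for $t\le0$ and $y=0$ afterwards, and put

$$Q=\int y\,(g*y)\,dt=\int\operatorname{Re}\hat g\;|\hat y|^2\frac{d\omega}{2\pi}\ge0 .$$

With norms and integrals over $(-\infty,0]$, we claim that

$$\ln\cosh u(0)+(1-\lambda)Q\le\int(y\eta+\xi\sinh u)\,dt, \tag{S12}$$

$$\|y\|\le C\big(1+\sqrt Q+\|\eta\|+\|\xi\|\big). \tag{S13}$$

For (S12), multiply (8) by $y$ and integrate. For (S13), multiply (8) by $1-y^2$ to get

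$$\|\dot y\|\le(1+\lambda)\|y\|+\|\eta\|+\|\xi\| .$$

Since $i\omega\hat y=\widehat{\dot y}-y(0)$, the frequencies $|\omega|>3/2$ contribute at most $\frac23\|\dot y\|+C$ to $\|y\|$. The remaining frequencies contribute at most $C\sqrt Q$. For small $\lambda$ we have $\frac23(1+\lambda)\le\frac34$, and (S13) follows.

*Lower bound.* Suppose $|y|\le a=y(0)$. Put $X=I/\delta$ and $\beta=\sqrt{\lambda/(1-a^2)}$. The bound on $m$ gives

$$\int y\eta\le\sqrt{2XQ},\qquad\|\eta\|^2\le2X .$$

By (S13), $\int\xi\sinh u\le\beta\sqrt{2X}\,\|y\|\le C\beta(1+Q+X)$. So (S12) becomes

$$\tfrac12\ln\frac1{1-a^2}\le\sqrt{2XQ}-(1-C\beta)Q+C\beta(1+X).$$

Maximizing over $Q$ shows that, for small $\beta$,

$$B_a\ge\delta\Big[(1-C\beta)\ln\frac1{1-a^2}-C\beta\Big]. \tag{S14}$$

The choice $1-a^2=\lambda L^2$ gives the lower bound in (c).

*Upper bound.* Fix a real Schwartz function $\chi$ with $\hat\chi(0)=1$, $|\hat\chi|\le1$, and $\hat\chi$ supported in $[-1,1]$. Put

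$$U=\tfrac12(L+\ln L),\qquad\eta=2\,\chi*\mathbf 1_{[-U,0]},$$

and solve (8) with $\xi=0$. On $|\omega|\le1$, Eq. (5) gives $m\le\delta+C\lambda(\omega^2+\lambda)$. On the whole line, $\|\eta\|^2\le4U$ and $\|\dot\eta\|\le C$. Hence $I\le2\delta U+C\lambda$.

Apply (S12) and (S13) with an arbitrary final time $t\le0$. They give

$$|u(t)|+\int_{-\infty}^ty^2\le C\Big(1+\int_{-\infty}^t\eta^2\Big).$$

The right-hand side is at most $C$ at $t=-U$, and at most $CU$ everywhere. In particular $\|y\|^2\le U+C$. Integrating (8) over $[-U,0]$ now yields

$$u(0)\ge-C+2U-\sqrt U\,\|y\|-C\lambda U^2\ge U-C .$$

In (S9) we can take $h\le C\sqrt U$, because $\|g\|\le C$. The additional cost is then at most $CUe^{-2U}\le C\lambda$. This proves the upper bound in (c). ∎

## F Zero-sum games: Theorems 3 and 4

Let $J$ be antisymmetric with $\|J\|\le3$, and suppose that some players, possibly none, have fixated. The others obey (2) with a principal submatrix, again called $J$, and an added constant field. Brouwer's theorem gives a fixed point $u^*$, with $y^*=\tanh u^*$. Put $w=u-u^*$ and

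$$K(w)=\sum_\nu\int_0^{w_\nu}[\tanh(u^*_\nu+s)-y^*_\nu]\,ds .$$

This is the relative entropy used as a Lyapunov function in [19]. Along both flows

$$\dot w=\pm J(y-y^*)-\lambda w$$

we have $\dot K=-\lambda\,w\cdot(y-y^*)$. Since $K$ is proper, both flows converge to $w=0$. The upper sign is the learning dynamics.

Choose $\mu$ to maximize $|u^*_\mu|$. By symmetry assume $u^*_\mu=s_0\ge0$. Run the flow with the lower sign from $w=Ue_\mu$, and reverse time. This gives a controlled path from $u^*$ to $u^*+Ue_\mu$, with $\xi=2\lambda w/\cosh u$. It can be given finite duration at arbitrarily small additional cost.

For each player,

$$|y_\nu-y_\nu^*|=\frac{\sinh|w_\nu|}{\cosh u_\nu\cosh u^*_\nu}\ge\frac{|w_\nu|}{\cosh^2u_\nu\,\cosh s_0}.$$

Hence $\frac12|\xi|^2\le2\lambda\cosh s_0\;\dot K$ along the reversed path. Its cost is at most

$$2\lambda\cosh s_0\;K(Ue_\mu)\le2\lambda U\cosh s_0\,(1-\tanh s_0)\le2\lambda U. \tag{S15}$$

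*Proof of Theorem 3.* If nobody has fixated, then $u^*=0$. With $\tanh U=a$, the first expression in (S15) equals $\lambda\ln[1/(1-a^2)]$. By Proposition 5 it bounds $B_a$ from above. The matching lower bound is (S14), with $\delta=\lambda$ and $\beta\to0$. ∎

*Proof of Theorem 4.* Take $U=L/2$. Continue the path by $w_\mu=U-\ln(1-t)$ for $0\le t<1$, leaving the other players uncontrolled. By Gronwall's inequality their displacement is bounded by an absolute constant, and so is $|(J(y-y^*))_\mu|$. The estimate leading to (S9) bounds the additional cost by $Ce^{-2U}=C\lambda$.

Every interior state flows to $u^*$ at no cost. So from each such state there are paths of cost at most $\lambda(L+C)$ that come arbitrarily close to a further fixation. Apply Lemma 6(b) near the boundary, and Lemma 6(a) with a finite cover elsewhere. After increasing $C$, from every state one more player fixates within time $3\ln N$ with probability at least $e^{-\Omega\lambda(L+C)}$.

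There are finitely many configurations of fixated players, and at most $P$ fixations are needed. Since $\Omega\lambda=\alpha N$, repeating these attempts proves (a), after increasing $C$ once more. Part (b) follows from $\tau_{\rm fix}\ge\tau_1$, Lemma 1(a), Theorem 1 and Theorem 2(c). ∎
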